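\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Conversion Losses and the Value of Foresight\\ in Battery Regulation Under Cycle Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless battery can balance regulation penalties against rainflow cycle aging with bounded regret and no forecast. The same guarantee has been stated for lossy batteries, on the premise that exceeding an instruction never pays. We show that it can pay, and determine what this costs an online controller. We assume constant penalty prices, mismatch metered at the grid, and a continuously differentiable, strictly convex stress function. Bounded regret is then possible exactly when the marginal aging cost of a shallow cycle is at least the penalty saved by dissipating energy in it. This condition fails for every lossy battery with power-law aging. When it fails, every policy with a finite preview has linear regret, even for i.i.d.\ signals with full support. We determine the minimax regret up to constants that are independent of the horizon, the preview, the step size and the efficiency, provided the efficiency is bounded away from zero. Long previews are exploited by a new policy that plans in blocks and returns to the rainflow state of a threshold policy after each block.
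\end{abstract}

\section{Introduction}

A battery in a pay-for-performance regulation market pays a penalty when it misses an instruction and ages when it follows one. The aging depends on the depths of its cycles, which are not known until the cycles close. It would therefore be natural to expect good control to require a forecast. Xu, Shi, Kirschen and Zhang~\cite{xu2017} proposed a threshold policy that uses none. They stated that its cost exceeds the offline optimum by at most a constant, for every horizon and every round-trip efficiency.

Their analysis first restricts the response to lie between zero and the instruction. This paper asks whether a battery can gain by leaving that range, and how much foresight it needs to collect the gain.

Consider a full battery with round-trip efficiency $\eta<1$ that is told to absorb one unit of energy in every interval. The threshold policy stays idle and misses two units every two intervals. The battery could instead inject $\eta$ units and then absorb one. It is full again afterwards, has never charged and discharged at once, and has missed only $1+\eta$ units. If the cycle is shallow enough for its aging to cost less than this saving, the threshold policy falls behind at a constant rate.

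This particular signal is easy to handle with another policy. In general, however, dissipating energy pays only if the battery later runs out of room, and it is costly if the battery later runs out of energy. We show that no policy can avoid this dilemma. Let $\Gamma(u)$ be the largest net saving from one dissipating cycle of depth at most $u$. For the model of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item With capacity $B$, maximum energy $p$ per interval and a preview of $k$ intervals, the minimax regret over $N$ intervals is of order
\[
N\,\Gamma\big(\min\{p,\;B/(k+1)\}\big),
\]
up to an additive constant. The lower bound covers randomized policies.
\item If the marginal aging cost vanishes at zero depth and $\eta\to1$ with $p$ and $k$ fixed, we find the exact leading term of the regret per interval. The threshold policy attains it. If instead $p\to0$ with $\eta$ fixed and $\Gamma\not\equiv0$, a policy without preview at least halves the threshold policy's worst-case regret per interval.
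\item If $\Gamma\not\equiv0$, linear regret is unavoidable under every i.i.d.\ signal law with full support.
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:policy} presents the policies and the theorems, Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Background and Literature Review}\label{sec:lit}

The closest results are the constant regret bounds in \cite{xu2017,shi2019,xu2018}. In \cite{xu2017,xu2018} the mismatch is metered at the grid and the bound is stated against all feasible responses. Theorem~\ref{thm:thr} below shows that this statement needs an additional hypothesis. It does not contradict the bound against responses that stay between zero and the instruction. In \cite{shi2019} the instruction is compared with the change in stored energy. That settlement rule corresponds to $\eta=1$ in our notation, where we also obtain bounded regret.

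Later studies use reinforcement learning for rainflow costs~\cite{kwon,srinivasa}, or combine bidding with deliberate deviations that protect the state of charge (SoC)~\cite{gokhale}. Regret bounds for a different model of degradation-aware operation appear in~\cite{umenberger}. The effect of losses on regulation bids and profits is studied in~\cite{lauinger}, and the extra procurement needed for causal dispatch in~\cite{li}. It is well known that a relaxed storage model may waste energy by charging and discharging simultaneously, and conditions that exclude this are available~\cite{liguo}. Here simultaneous operation is forbidden, so dissipation takes time, causes aging and must be decided under uncertainty. We know of no earlier bounds on the resulting regret.

Several of our tools are established. The link between rainflow counting and hysteresis operators is developed in~\cite{brokate}, and the functional $D_t$ in the appendix is the downward truncated variation~\cite{lochowski}. The division of a battery into depth layers comes from~\cite{segments}. Lemma~\ref{lem:rain} collects facts of this kind, and Lemma~\ref{lem:band} is essentially the lossless guarantee of \cite{xu2017,shi2019}. We prove both in the form we need.

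Planning over blocks of length $k$ is a standard way to obtain an error of order $1/k$ in online optimization~\cite{lin}. A direct application loses a fixed amount at each block boundary, however small the conversion losses are. Our terminal condition makes the boundary loss vanish with the conversion losses, which is needed to match the lower bound.

\section{Models for a Lossy Battery and Regulation}\label{sec:model}

\subsection{Battery Operations}
We use the model of \cite{xu2017}, with stored energy measured by what it can deliver to the grid. Let $T$ be the interval length, $P$ the power rating, $E$ the rated capacity, $[\underline e,\overline e]$ the allowed range of the stored energy $e_n$, and $\eta_c,\eta_d$ the efficiencies. Put
\[
\eta=\eta_c\eta_d,\qquad p=TP,\qquad B=\eta_d(\overline e-\underline e),\qquad x_n=\eta_d(e_n-\underline e).
\]
Write $y^\pm=\max\{\pm y,0\}$. In interval $n\in\{1,\dots,N\}$ the battery draws a net energy $b_n\in[-p,p]$ from the grid, and
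\begin{equation}
a_n:=x_n-x_{n-1}=\eta b_n^+-b_n^- .
\end{equation}
A path $x$ is \emph{feasible} if $x_n\in[0,B]$ and $a_n\in[-p,\eta p]$ for all $n$. The instruction is an energy $r_n\in[-p,p]$. Following it would change the SoC by $s_n=\eta r_n^+-r_n^-$.

\subsection{Cycle Counting and Degradation Cost}
List the turning points of $x$, including its endpoints. Whenever the range between two consecutive points is no larger than either neighboring range, the rainflow rule records it as a full cycle and deletes the two points. The ranges left at the end are the rising and falling half cycles.

For a function $f$, let $A_f^-(x)$ be the sum of $f(\text{depth})$ over full cycles and falling half cycles. Define $A_f^+(x)$ likewise with rising half cycles, and set $A_f=(A_f^++A_f^-)/2$. With cell price $R$ and stress function $\Phi$, the aging cost is $A_\varphi(x)$, where
\[
\varphi(u)=ER\,\Phi\big(u/(\eta_dE)\big).
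\]
Throughout, $\varphi$ is increasing, strictly convex and continuously differentiable on $[0,B]$, and $\varphi(0)=0$.

\subsection{Market Settlement}
Surplus injection or deficient demand costs $\theta>0$ per unit, and the opposite error costs $\pi\ge0$.\footnote{This follows the text and the threshold formula of \cite{xu2017}. Its displayed penalty formula interchanges the two letters.} The total cost is
\begin{equation}
J(x,r)=A_\varphi(x)+\sum_{n=1}^N\big[\theta(r_n-b_n)^++\pi(b_n-r_n)^+\big].
\end{equation}
Define
\begin{equation}
\lambda=\theta+\pi,\qquad \Delta=\theta\Big(\frac1\eta-1\Big),\qquad
\Gamma(u)=\max_{0\le v\le\min\{u,B\}}\big[\Delta v-\varphi(v)\big].
\end{equation}
A cycle of depth $v$ dissipates $(1/\eta-1)v$ units of unwanted energy, which saves $\Delta v$ in penalties. Let $\ell$ maximize $\Delta v-\varphi(v)$ on $[0,B]$. The function $\Gamma$ is concave, nondecreasing and constant beyond $\ell$. Its slope at zero is
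\[
\sigma=(\Delta-\varphi'(0))^+ .
\]

\subsection{Optimization Problem}
A \emph{policy with preview $k\ge0$} chooses $b_n$ from $N$, $x_0$ and the instructions up to time $n+k$. It may randomize. The regret of a policy $g$ and the minimax regret are
\[
\Reg(g)=\sup_{x_0,r}\Big[\Ex J(x^g,r)-\min_x J(x,r)\Big],\qquad \Reg_k^*=\inf_g\Reg(g).
\]
The minimum is over feasible paths from $x_0$, and the infimum is over policies with preview $k$. The \emph{rate} of either regret is its upper limit after division by $N$.

We fix $\eta_0>0$ and assume $\eta\in[\eta_0,1]$. The constants $c$ and $C$, and the bounds implicit in $O(1)$, depend only on $\varphi,B,\theta,\pi$ and $\eta_0$. In particular, they do not depend on $N,k,p$ or $\eta$.

\section{Proposed Online Control Policies}\label{sec:policy}

\subsection{Control Policy Formulation}
The \emph{band policy} of width $h\in[0,B]$ projects $x_{n-1}+s_n$ onto
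\[
\Big[\max\{0,\ \max_{j<n}x_j-h\},\ \ \min\{B,\ \min_{j<n}x_j+h\}\Big].
\]
The \emph{threshold policy} of \cite{xu2017} is the band policy whose width maximizes $(\theta/\eta+\pi)u-\varphi(u)$ on $[0,B]$. We introduce two further policies.

\subsubsection{Anchored policy}
This policy is defined when $v:=B/(k+1)<\min\{p,\ell\}$. Choose breakpoints $0=t_0<t_1=v<\dots<t_M=B$ such that the piecewise linear interpolant $\hat\varphi$ of $\varphi$ satisfies
\begin{equation}\label{eq:interp}
0\le\hat\varphi-\varphi\le\Gamma(v).
\end{equation}
This holds on the first piece because $\hat\varphi(u)\le\Delta u$ there, and on the others if they are short enough. Let $\zeta_1<\dots<\zeta_M$ be the slopes. Then $\Delta-\zeta_1=\Gamma(v)/v$.

A \emph{plan} $z$ divides a feasible path into layers, $x_n=\sum_i z_{i,n}$ with $0\le z_{i,n}\le t_i-t_{i-1}$. At time zero the layers are filled in increasing order of index. The \emph{canonical plan} of a path always charges and discharges the available layer of lowest index first. Set
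\begin{align}
L(z)&=\sum_n\Big[\sum_i(\zeta_i-\zeta_1)(z_{i,n-1}-z_{i,n})^++\lambda(b_n-r_n)^+\Big],\\
\hat K(z)&=L(z)-\frac{\Gamma(v)}{v}\sum_n a_n^- .
\end{align}
The \emph{anchor} $z^g$ is the canonical plan of the band policy whose width maximizes $(\lambda+\zeta_1)u-\hat\varphi(u)$ on $[0,B]$. Algorithm~\ref{alg} optimizes freely within each block, but matches the anchor in every layer at the end of the block.

\begin{algorithm}[ht]
\caption{Anchored Policy}\label{alg}
divide the horizon into blocks of $k+1$ intervals, the last possibly shorter\;
\For{each block}{
read the block's instructions and simulate $z^g$ to its end\;
minimize the block's terms of $\hat K(z)$, subject to $z=z^g$ at both ends of the block\;
apply the resulting SoC path\;
}
\end{algorithm}

Each block problem is feasible, since the anchor satisfies its constraints. It is a mixed-integer linear program with one binary variable per interval. We make no claim about its running time.

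\subsubsection{Rebound policy}
This policy uses no preview. Put $\kappa=\eta/(1+\eta)$, and let $h>0$ maximize $(\lambda+\kappa\sigma+\varphi'(0))u-\varphi(u)$ on $[0,B]$. Suppose $(1+\eta)p<h$, and fix an interval $[\underline x,\underline x+h]\subseteq[0,B]$ that contains $x_0$. The policy is
\begin{equation}
x_n=\begin{cases}
x_{n-1}-p&\text{if }x_{n-1}+s_n>\underline x+h,\\
\max\{\underline x,\ x_{n-1}+s_n\}&\text{otherwise.}
\end{cases}
\end{equation}
Thus it discharges at full power whenever a charge instruction does not fit.

\subsection{Optimality Gap to the Offline Problem}

\begin{theorem}\label{thm:thr}
The threshold policy $g$ satisfies
\[
\Big\lfloor \frac N2\Big\rfloor\Gamma(\eta p)\ \le\ \Reg(g)\ \le\ \frac N2\,\Gamma\Big(\frac{2\eta p}{1+\eta}\Big)+C .
\]
The lower bound holds for every policy that keeps $b_n$ between $0$ and $r_n$.
\end{theorem}

Our main result covers all policies and all previews.

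\begin{theorem}\label{thm:main}
There are $c,C>0$ such that, for all $\eta\in[\eta_0,1]$, $p>0$, $k\ge0$ and $N\ge1$,
\begin{equation}
cN\,\Gamma(v_k)-C\ \le\ \Reg_k^*\ \le\ 2N\,\Gamma(v_k)+C,\qquad v_k=\min\Big\{p,\frac B{k+1}\Big\}.
\end{equation}
The anchored policy meets the upper bound if $B/(k+1)<\min\{p,\ell\}$, and the threshold policy meets it otherwise. In particular, for fixed parameters the minimax regret is bounded in $N$ if and only if
\begin{equation}\label{eq:cond}
R\,\Phi'(0)\ \ge\ \theta\,(1/\eta_c-\eta_d),
\end{equation}
and it is linear in $N$ otherwise.
\end{theorem}

Condition \eqref{eq:cond} is $\sigma=0$ in the original units. When it fails, a preview leaves the order of the regret unchanged until $k$ reaches about $B/\min\{p,\ell\}$. This is roughly the time needed to pass the whole capacity through profitable shallow cycles. As $k\to\infty$ the rate is of order $\sigma B/k$.

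The next theorem sharpens the constants in two limits, both taken with $\varphi,B,\theta,\pi$ fixed.

\begin{theorem}\label{thm:lim}
(a) Suppose $\varphi'(0)=0$, and fix $p$ and $k$. As $\eta\uparrow1$, the minimax rate and the rate of the threshold policy are both $(1+o(1))\,\Gamma(\ell)/2$. For $\varphi(u)=\alpha u^\beta$ with $\beta>1$, this is
\[
(1+o(1))\,\frac{\beta-1}{2\beta}\,(\alpha\beta)^{-1/(\beta-1)}\big(\theta(1-\eta)\big)^{\beta/(\beta-1)}.
\]
(b) Fix $\eta$ with $\sigma>0$. As $p\downarrow0$, the rate of the rebound policy is at most $(\kappa^2+o(1))\sigma p$. Its ratio to the rate of the threshold policy is therefore at most $2\eta/(1+\eta)^2+o(1)$, which is below $1/2$ for small $p$.
\end{theorem}

Linear regret does not require an adversary. The last theorem includes the uniform random signals used in \cite{xu2017}, as well as full-support laws that are energy neutral on average.

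\begin{theorem}\label{thm:iid}
Suppose \eqref{eq:cond} fails and the $r_n$ are i.i.d.\ with support $[-p,p]$. For every $k$ there is $c'>0$, depending on the parameters and the law, such that every policy with preview $k$ satisfies
\[
\Ex\Big[J(x^g,r)-\min_xJ(x,r)\Big]\ge c'N-C\qquad\text{for all $N$ and $x_0$.}
\]
\end{theorem}

\section{Numerical Example}\label{sec:num}

The figures here are evaluations of the bounds and involve no simulation. Case~4 of \cite{xu2017} has $\theta=\pi=50$~\$/MWh and $\eta=0.85$, and the stated cell data are $R=300$~\$/kWh and $\Phi(u)=5.24\times10^{-4}u^{2.03}$. Take $E=1$~MWh, $\overline e-\underline e=0.85$~MWh, $P=1$~MW, $T=2$~s and $\eta_c=\eta_d$.

Condition \eqref{eq:cond} requires a marginal aging cost of about 8.1~\$/MWh at zero depth, whereas $\Phi'(0)=0$. By Theorem~\ref{thm:thr}, the worst-case regret of the threshold policy grows by between \$3.7 and \$4.1 per hour. The bound tabulated in \cite{xu2017} for this case is \$0.06 for the entire operation. Here $p<\ell$, and the preview scale $B/p$ corresponds to about 47 minutes. With a preview of one day, Theorem~\ref{thm:main} bounds the rate of the anchored policy by \$0.58 per hour.

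\section{Conclusion}\label{sec:con}

Under constant prices and strictly convex cycle aging, foresight has long-run value exactly when conversion losses make shallow cycles profitable. One function, the profit $\Gamma$ of such a cycle, gives the order of that value for every preview and step size. The constant $c$ in Theorem~\ref{thm:main} is not optimized, and we have not found the exact minimax rate for general parameters.

The results also bear on market design. When \eqref{eq:cond} fails, a linear mismatch penalty metered at the grid rewards a battery for acting against its instruction. Minimum performance scores and rate-dependent aging, which this model omits, may weaken that incentive.

\appendix

\subsection{Model Reformulation}

For a time interval $I$, let $F_I=-\sum_{n\in I}a_n$ be the net fall of a path on $I$. For $t\ge0$ define
\[
D_t(x)=\max\sum_I(F_I-t)^+,
\]
where the maximum is over families of disjoint intervals. This quantity is convex in $t$, and $D_0=\sum a_n^-$. A \emph{$t$-buffer} driven by $x$ starts in $[0,t]$ and sets $y_n$ to the projection of $y_{n-1}+a_n$ onto $[0,t]$. Its \emph{underflow} is $\sum_n(y_n-y_{n-1}-a_n)^+$.

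Call $f$ \emph{admissible} if it is convex, nondecreasing and Lipschitz on $[0,B]$, with $f(0)=0$. Then $f(u)=\int(u-t)^+\mu_f(dt)$, where $\mu_f$ is the measure on $[0,B)$ with $\mu_f([0,t])=f'(t+)$. All lemmas are proved at the end of the appendix.

\begin{lemma}\label{lem:rain}
(i) For every real path $x$ and every sequence $y$ in $[0,t]$, we have $\sum_n(y_n-y_{n-1}-a_n)^+\ge D_t(x)$. The underflow of a $t$-buffer is at most $D_t(x)+t$, and it equals $D_t(x)$ if the buffer starts full.

(ii) For feasible $x$ and admissible $f$,
\[
A_f^-(x)=\int D_t(x)\,\mu_f(dt)\ \ge\ \sum_I f(F_I^+)
\]
for any disjoint intervals $I$. The same holds for $A_f^+$ with rises in place of falls. Moreover $|A_f^+-A_f^-|\le2f(B)$.
\end{lemma}

Put
\[
Q(x)=\sum_n(a_n-s_n)^+,\qquad L_f(x)=A_f^-(x)+\lambda\sum_n(b_n-r_n)^+ .
\]

\begin{lemma}\label{lem:band}
Suppose that $x_0$ lies in a fixed interval of length $h$ and that each $x_n$ is the projection of $x_{n-1}+s_n$ onto that interval. Then every path $x'$ satisfies
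\begin{equation}\label{eq:star}
D_t(x)+Q(x)\le D_t(x')+Q(x')+t,\qquad 0\le t\le h.
\end{equation}
If $f$ is admissible and $h$ maximizes $\lambda u-f(u)$ on $[0,B]$, the path $x$ of the band policy of width $h$ satisfies $L_f(x)\le L_f(x')+\lambda B$ for every feasible $x'$.
\end{lemma}

The penalty in interval $n$ equals $\theta(r_n-b_n)+\lambda(b_n-r_n)^+$. Also $b_n=a_n+(1/\eta-1)a_n^+$ and $|\sum a_n|\le B$. Hence
\begin{equation}\label{eq:K}
J(x,r)=\theta\sum r_n+K(x)+O(1),\qquad K(x):=L_\varphi(x)-\Delta\sum a_n^- .
\end{equation}
It therefore suffices to compare values of $K$. The function $\psi(u)=\varphi(u)-\Delta u+\Gamma(u)$ is admissible, with $\psi'=(\varphi'-\Delta)^+$, and
\begin{equation}\label{eq:split}
K=L_\psi-A_\Gamma^- .
\end{equation}

We record two estimates. First, $\chi(u)=\sigma u-\Gamma(u)$ is admissible. For any partition of time into intervals, Lemma~\ref{lem:rain} gives
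\begin{equation}\label{eq:gam}
A_\Gamma^-(x)\le\sum_I\gamma_I,\qquad \gamma_I:=\sigma\sum_{n\in I}a_n^--\chi(F_I^+).
\end{equation}
Since $\sum_Ia_n^--F_I^+\le\sum_Ia_n^+$, these terms satisfy
\begin{equation}\label{eq:gam2}
\gamma_I\le\sigma\sum_{n\in I}a_n^-,\qquad \gamma_I\le\Gamma(\ell)+\sigma\sum_{n\in I}a_n^+,\qquad \gamma_{\{n\}}=\Gamma(a_n^-).
\end{equation}
Second, let $o_n=(a_n^+-s_n^+)^+$ be the unrequested charge. Then $(b_n-r_n)^+=(a_n-s_n)^++(1/\eta-1)o_n$, so
\begin{equation}\label{eq:over}
\lambda(b_n-r_n)^+\ge\lambda(a_n-s_n)^++\Delta o_n,\quad\text{with equality if }o_n=0.
\end{equation}

\subsection{Proof for Theorem~\ref{thm:thr}}

Take $x_0=B$ and $r_n\equiv p$. A policy with $0\le b_n\le r_n$ stays idle and pays $\theta p$ per interval. Alternating the increments $-v$ and $v$, with $v=\min\{\ell,\eta p\}$, costs
\[
\theta(p+v)+\theta(p-v/\eta)+\varphi(v)=2\theta p-\Gamma(\eta p)
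\]
per pair of intervals. This proves the lower bound.

The derivatives $\lambda-\psi'$ and $\theta/\eta+\pi-\varphi'$ have the same sign, so the threshold width maximizes $\lambda u-\psi(u)$. By Lemma~\ref{lem:band} and \eqref{eq:split}, every feasible $x$ satisfies
\[
K(x^g)-K(x)\le A_\Gamma^-(x)+O(1).
\]
Apply \eqref{eq:gam} with single steps to $x$ and to its mirror image. Lemma~\ref{lem:rain}, applied to $\sigma u$ and to $\chi$, gives $A_\Gamma^+=A_\Gamma^-+O(1)$. Therefore
\[
A_\Gamma^-(x)\le\tfrac12\sum\Gamma(|a_n|)+O(1).
\]
The power limit gives $\sum a_n^++\eta\sum a_n^-\le\eta pN$. Together with $|\sum a_n|\le B$, this yields
\begin{equation}\label{eq:through}
\sum a_n^\pm\le\kappa pN+B,\qquad\kappa=\eta/(1+\eta).
\end{equation}
Since $\Gamma$ is concave and $\sigma$-Lipschitz, Jensen's inequality bounds the regret by $\frac N2\Gamma(2\kappa p)+O(1)$. \hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:main}: Upper Bound}

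If $B/(k+1)\ge\min\{p,\ell\}$, then $\Gamma(v_k)=\Gamma(p)$ and Theorem~\ref{thm:thr} applies. Otherwise put $v=v_k=B/(k+1)$ and
\[
f(u)=\hat\varphi(u)-\zeta_1u=\sum_{i<M}(\zeta_{i+1}-\zeta_i)(u-t_i)^+ .
\]

\emph{Plans and paths.} The aging part of $L(z)$ equals
\[
\sum_{i<M}(\zeta_{i+1}-\zeta_i)\sum_n\sum_{j>i}(z_{j,n-1}-z_{j,n})^+ .
\]
The content of the first $i$ layers lies in $[0,t_i]$. By Lemma~\ref{lem:rain}(i), the inner double sum is at least $D_{t_i}(x)$. In a canonical plan that content is a $t_i$-buffer, and the double sum is its underflow. Hence $L_f(x)\le L(z)$ for all plans, and $L(z)\le L_f(x)+B\varphi'(B)$ for canonical plans.

We have $L_f(x)-(\Delta-\zeta_1)\sum a_n^-=K(x)+A^-_{\hat\varphi-\varphi}(x)$, and there are at most $N$ cycles. So \eqref{eq:interp} gives
\begin{align}
K(x)&\le\hat K(z)&&\text{for every plan $z$ of $x$},\label{eq:p1}\\
\hat K(z)&\le K(x)+N\Gamma(v)+O(1)&&\text{for the canonical plan}.\label{eq:p2}
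\end{align}
By Lemma~\ref{lem:band}, the anchor satisfies
\begin{equation}\label{eq:anchor}
L(z^g)\le L(z)+O(1)\quad\text{for every plan $z$}.
\end{equation}

\emph{Anchoring the optimum.} Represent a plan as a flow on a network with a grid node, a node $n$ for each interval, and nodes $(i,n)$ for the layers. The arcs are as follows.
\begin{itemize}
\item An arc from the grid to $n$ carries $a_n\in[-p,\eta p]$.
\item An arc from $n$ to $(i,n)$ carries $z_{i,n}-z_{i,n-1}$.
\item A \emph{storage arc} from $(i,n)$ to $(i,n+1)$, or to the grid if $n=N$, carries $z_{i,n}\in[0,t_i-t_{i-1}]$.
\end{itemize}
The initial contents are fixed supplies. Plans are exactly the feasible flows, and $L$ is a sum of convex functions of single arc flows, because $b_n=\max\{a_n,a_n/\eta\}$.

Let $z^*$ be the canonical plan of an offline optimum $x^*$. The difference $z^g-z^*$ is a circulation. By the conformal decomposition theorem~\cite{bertsekas}, it is a positively weighted sum of simple cycle flows, each of which agrees in sign with it on every arc that it uses. Let $W$ be the sum of those cycle flows that use a storage arc at a block end. At one block end, $\sum_i|z^g_{i,n}-z^*_{i,n}|\le B$. So the total weight of the cycles in $W$ is at most
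\[
B\lceil N/(k+1)\rceil\le Nv+B .
\]

Put $z'=z^*+W$ and $z''=z^g-W$. On each arc, both flows lie between those of $z^*$ and $z^g$, and $z'+z''=z^*+z^g$. Thus both are plans, and convexity gives
\[
L(z')+L(z'')\le L(z^*)+L(z^g).
\]
Applying \eqref{eq:anchor} to $z''$ yields $L(z')\le L(z^*)+O(1)$. This error is paid once for the whole horizon.

A simple cycle leaves the grid node at most once, so it increases at most one $a_n$. Adding $W$ therefore reduces $\sum a_n^-$ by at most $Nv+B$. Since $\Gamma(v)/v\le\Delta$,
\[
\hat K(z')\le\hat K(z^*)+N\Gamma(v)+O(1).
\]
By construction $z'$ equals the anchor at every block end, and Algorithm~\ref{alg} minimizes $\hat K$ over all such plans. By \eqref{eq:p1} and \eqref{eq:p2}, its path $x$ satisfies $K(x)\le K(x^*)+2N\Gamma(v)+O(1)$. \hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:main}: Lower Bound}

Assume $\Delta>\varphi'(0)$, since the bound is trivial otherwise. Fix $\tilde\Delta\in(\varphi'(0),\Delta]$. \emph{In Lemma~\ref{lem:low}, in its proof, and until the last paragraph of this subsection, $\Gamma,\psi,\ell$ and $\sigma$ are computed with $\tilde\Delta$ in place of $\Delta$.} The cost $K$ is unchanged.

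Choose $H\in[\ell,B]$ with $\omega:=\lambda-\psi'(H)>\sigma$, and an integer $m$ with $v:=H/m\le\min\{\ell,\eta p\}$. Set
\[
w_0=\tfrac12\min\{\eta p,H\},\qquad
\tau=\max_{0\le d\le\min\{p,B\}}\frac{\Gamma(d)}{d+w_0}\le\sigma,\qquad
q=\frac{\sigma-\tau}{\omega-\tau}\le\frac\sigma\omega .
\]
The function $\Omega(u)=\lambda u-\psi(u^+)$ is concave on $(-\infty,B]$. Let $Y$ maximize $\Omega(u)-\tau u$ there. Then $Y\ge H$, since $\Omega'(H)=\omega>\tau$. Put $n_1=\lceil Y/(\eta p)\rceil$ and $w=Y/n_1$, so that $w_0\le w\le\eta p$.

An \emph{episode} consists of the following values of $s_n$:
\begin{enumerate}
\item the pair $(v,0)$, repeated $m$ times;
\item $k$ zeros;
\item $n_1$ copies of $w$ with probability $1-q$ (a \emph{surge}), and $n_1$ zeros otherwise;
\item $n_1$ copies of $-w$.
\end{enumerate}
The comparison path $x^\circ$ starts and ends each episode at zero and accepts every charge. In an episode with a surge, it discharges each pulse $v$ in the following interval. In any other episode it keeps the pulses. In phase~4 it follows the signal until it is empty.

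\begin{lemma}\label{lem:low}
Let the signal consist of $j$ independent episodes, possibly preceded and followed by zeros, during which $x^\circ=0$. Let $x$ be a random feasible path whose net rise in phase~1 of each episode is independent of whether that episode has a surge. Then
\[
\Ex[K(x)-K(x^\circ)]\ge j\delta-O(1),\qquad \delta:=(1-q)\big(m\Gamma(v)-\tau H\big)-\Gamma(\ell).
\]
\end{lemma}

Because of phase~2, every policy with preview $k$ meets the independence condition. It remains to choose the parameters. Fix $H\in(0,B]$ with $\varphi'(H)\le\varphi'(0)+\lambda/2$, and set
\[
\xi=\tfrac12\min\{\eta_0,H/B\},\qquad
\Delta_1=\min\{\varphi'(0)+\lambda/4,\ \varphi'(\xi H/8)\},\qquad
\tilde\Delta=\min\{\Delta,\Delta_1\}.
\]
Then $\omega\ge\lambda/2$, $q\le1/2$, $\ell\le\xi H/8$ and $w_0\ge\xi\min\{p,B\}$. Take
\[
v_0=\min\{\ell,\ w_0/2,\ H/(k+1)\},\qquad m=\lceil H/v_0\rceil,
\]
so that $v_0/2\le v\le v_0$.

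Concavity gives $\Gamma(d)\le\max\{v,d\}\,\Gamma(v)/v$ for all $d\ge0$. It follows that
\[
\tau H\le\frac{m\Gamma(v)}{1+\xi}\le\Big(1-\frac\xi2\Big)m\Gamma(v),\qquad \Gamma(\ell)\le\frac\xi8\,m\Gamma(v).
\]
Hence $\delta\ge\xi m\Gamma(v)/8$. Since $k\le m$ and $n_1\le mB/H+1$, an episode has at most $(5+2B/H)m$ intervals.

Start from $x_0=0$, use as many episodes as fit, and pad with zeros. Rounding the number of episodes costs at most $m\Gamma(v)\le\sigma H=O(1)$. The expected gap under this signal law, and hence the worst-case gap, is at least a constant times $N\Gamma(v)$, minus $O(1)$. Because $\Gamma$ is concave and constant beyond $\ell$,
\[
\Gamma(v)\ge\tfrac12\Gamma\big(\min\{w_0/2,\ H/(k+1)\}\big)\ge\tfrac\xi4\Gamma(v_k).
\]

If $\tilde\Delta=\Delta$, the proof is complete. Otherwise we have proved the bound for the fixed function $\Gamma_1$ computed from $\Delta_1$. On $[0,B]$ we have $\Gamma_1(u)\ge u\Gamma_1(B)/B$, with $\Gamma_1(B)>0$, while the original $\Gamma$ satisfies $\Gamma(u)\le\theta u/\eta_0$. So the bound holds for $\Gamma$ with a smaller $c$. \hfill$\blacksquare$

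\subsection{Proof for Theorem~\ref{thm:lim}}

(a) Theorem~\ref{thm:thr} bounds both rates by $\Gamma(\ell)/2$. For the lower bound, use Lemma~\ref{lem:low} with the same $H$ as above, $\tilde\Delta=\Delta$ and $m=\lceil H/\ell\rceil$. As $\eta\uparrow1$ we have $\ell,\sigma\to0$, so these choices are eventually allowed and $q\to0$. Concavity gives $m\Gamma(v)\ge(H/\ell)\Gamma(\ell)$, and $\tau\le\Gamma(\ell)/w_0$. Thus
\[
\delta\ge(1-o(1))(H/\ell)\,\Gamma(\ell).
\]
An episode has $(2+o(1))H/\ell$ intervals, which gives the rate. The power-law formula follows from $\alpha\beta\ell^{\beta-1}=\Delta$.

(b) Put $d=(1+\eta)p$, $f(u)=\varphi(u)-\varphi'(0)u$ and $\lambda'=\lambda+\kappa\sigma$. Let $x$ be the rebound path and $x'$ any feasible path. Let $\tilde x$ follow $s$ with projection onto $[\underline x,\underline x+h-d]$, starting from the projection of $x_0$.

A rebound leaves $x_n>\underline x+h-d$. So $x$ is feasible, and induction gives $\tilde x_n\le x_n\le\tilde x_n+d$. Consequently $Q(x)\le Q(\tilde x)$, and $D_t(x)\le D_{t-d}(\tilde x)$ for $t\ge d$. Convexity in $t$ gives $D_{t-d}(x')\le D_t(x')+(d/t)pN$. Applying \eqref{eq:star} to $\tilde x$, we obtain for $d\le t\le h$
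\[
D_t(x)+Q(x)\le D_t(x')+Q(x')+B+\min\{1,d/t\}\,pN .
\]
This also holds for $0<t<d$, because $D_0(x)+Q(x)\le pN$.

Integrate against the measure $\nu$ from the proof of Lemma~\ref{lem:band}, formed with $f$ and $\lambda'$. It does not depend on $p$, and it has no atom at zero because $f'(0)=0$ and $h>0$. Dominated convergence gives
\begin{equation}\label{eq:reb}
A_f^-(x)+\lambda'Q(x)\le A_f^-(x')+\lambda'Q(x')+o(p)N+O(1).
\end{equation}

Every feasible path satisfies $\sum(s_n-a_n)^+=Q+\sum s_n+O(1)$ and
\[
K+\sigma\sum s_n^+=A_f^-+\sum_n\big[\sigma(s_n^+-a_n^+)+\lambda(b_n-r_n)^+\big]+O(1).
\]
For $x$, the bracket is at most $\kappa\sigma(s_n-a_n)^++\lambda(a_n-s_n)^+$. Indeed $o_n=0$ always, $s_n\le\kappa(s_n+p)$ at a rebound, and $a_n^+=s_n^+$ at all other times. For $x'$, inequality \eqref{eq:over} shows that the bracket is at least
\[
\sigma\big(s_n^+-(a_n')^+\big)^++\lambda(a'_n-s_n)^+\ \ge\ \kappa\sigma\big[(s_n-a_n')^+-(a_n')^-\big]+\lambda(a_n'-s_n)^+ .
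\]
Combining these bounds with \eqref{eq:reb} and \eqref{eq:through},
\[
K(x)-K(x')\le\kappa\sigma\sum(a_n')^-+o(p)N+O(1)\le\big(\kappa^2\sigma p+o(p)\big)N+O(1).
\]
By Theorem~\ref{thm:thr}, the rate of the threshold policy is at least $\Gamma(\eta p)/2=(1-o(1))\sigma\eta p/2$. \hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:iid}}

Fix episode parameters with $\delta>0$, as in the proof of Theorem~\ref{thm:main}. A \emph{test word} consists of $j$ episodes with $\lceil B/(\eta p)\rceil$ zeros on each side. Divide the horizon into blocks of that length, say $n_2$. For a block, let $Z\ge0$ be the largest reduction of $K$, computed on that block alone, that can be obtained by replacing the policy's path by a feasible path with the same endpoints.

Cutting a path at one time and adding the values of the two pieces lowers $D_t$ by an amount in $[0,t]$. By Lemma~\ref{lem:rain}, it lowers $K$ by an amount in $[0,B\varphi'(B)]$. Put $C_1=2B\varphi'(B)$. Making the replacement on exactly those blocks where $Z>C_1$ shows that
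\begin{equation}\label{eq:surg}
K(x^g)-\min_xK(x)\ge\sum_{\text{blocks}}(Z-C_1)^+ .
\end{equation}

Now change the signal law on a single block. Draw a random test word, and then draw each $r_n$ independently from the true law conditioned to lie within $\varepsilon$ of the word's instruction. Test words use finitely many values and the true law has full support. So the new law has density at most some $M_1\in[1,\infty)$ with respect to the true one.

Under the new law, the policy's path still meets the independence condition of Lemma~\ref{lem:low}. The zeros at the two ends allow $x^\circ$ to be joined to any endpoints at cost $O(1)$. Replacing the word by its perturbation changes the value of $K$ on the block by at most $\lambda\varepsilon n_2$ for every path. The new expectation of $Z$ is therefore at least
\[
j\delta-O(1)-2\lambda\varepsilon n_2 .
\]
Choose $j$ and then $\varepsilon$ so that this is at least $C_1+1$. These choices do not depend on the policy or the block. Under the true law, $\Ex(Z-C_1)^+\ge1/M_1$ for every complete block. The theorem follows from \eqref{eq:surg} and \eqref{eq:K}, with $c'=1/(n_2M_1)$. \hfill$\blacksquare$

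\subsection{Proofs for the Lemmas}

\noindent\emph{Proof for Lemma~\ref{lem:rain}:}
(i) On any interval $I$, the sum of $y_n-y_{n-1}-a_n$ is at least $F_I-t$. This gives the first claim.

For the buffer, the case $t=0$ is immediate. For $t>0$, put two underflow steps in the same group if the buffer is never full between them. Assign to each group the interval that starts when the buffer was last full, or at time zero if it never was, and ends with the group's last step. These intervals are disjoint and contain no overflow. The underflow on each is therefore $F_I$ minus the buffer's level at its start. That level is $t$, except possibly for the first group when the buffer does not start full. Both remaining claims follow.

(ii) We show that a buffer started full has underflow $\sum(u-t)^+$, summed over the depths $u$ of the full cycles and the falling half cycles.

Consider a cycle of depth $u$ that the rainflow rule can delete. If it begins with a fall, the preceding rise is at least $u$, so the buffer holds at least $\min\{u,t\}$. If it begins with a rise, the buffer holds at most $(t-u)^+$. In both cases the excursion of depth $u$ and its return produce underflow $(u-t)^+$ and restore the buffer's level. We may therefore delete all full cycles.

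In the remaining path, no range is at most both of its neighbors. Consider a fall of depth $u$. If it is the first range, or follows a rise of at least $u$, the buffer holds at least $\min\{u,t\}$ when it starts. Otherwise the ranges increase strictly up to this fall. The fall then starts at a running maximum, where the buffer is full. In every case its underflow is $(u-t)^+$.

By (i), the sum equals $D_t(x)$. Integrating against $\mu_f$ gives the identity, and the inequality follows from the definition of $D_t$. Reflection gives the statements for $A_f^+$. Finally, the half cycles alternate in direction, and their depths first increase and then decrease. So $A_f^+-A_f^-$ consists of two alternating sums of monotone terms in $[0,f(B)]$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:band}:}
Translate the interval to $[0,h]$. Let $y$ be the $t$-buffer driven by $x$ from $y_0=\min\{x_0,t\}$. The difference $x_n-y_n$ increases only when $y_n=t$ and decreases only when $y_n=0$. It therefore stays in $[0,h-t]$. In particular, the buffer is full when $x_n=h$ and empty when $x_n=0$.

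It follows that $y$ is also a $t$-buffer driven by $S_n=s_1+\dots+s_n$. Its underflow for $S$ exceeds its underflow for $x$ by exactly $Q(x)$. Lemma~\ref{lem:rain}(i) gives
\[
D_t(x)+Q(x)\le D_t(S)+t .
\]
On any interval $I$, the fall of $S$ exceeds that of $x'$ by at most $\sum_I(a_n'-s_n)^+$. Hence $D_t(S)\le D_t(x')+Q(x')$, which proves \eqref{eq:star}.

The realized path of a band policy lies in some interval of length $h$ inside $[0,B]$. A charge is curtailed only at $B$ or at distance $h$ above an earlier value, and hence only at the top of that interval. The same argument applies to discharges. So \eqref{eq:star} holds for this path.

Let $\nu$ be the restriction of $\mu_f$ to $[0,h)$, together with an atom at $h$ that brings the total mass to $\lambda$. Optimality of $h$ makes this atom nonnegative, and gives $\nu\le\mu_f$ if $h<B$. Also $D_B(x')=0$, and $D_t(x)=0$ for $t\ge h$. Thus
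\[
\int D_t(x')\,\nu(dt)\le A_f^-(x'),\qquad \int D_t(x)\,\nu(dt)=A_f^-(x).
\]
Integrate \eqref{eq:star} against $\nu$ and apply \eqref{eq:over}, which is an equality for the band policy. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:low}:}
Define the \emph{gain}
\[
G(x)=A_\Gamma^-(x)-A_\psi^+(x)-\sum_n\big[\lambda(a_n-s_n)^++\tilde\Delta o_n\big].
\]
Since $a_n^+-o_n\le s_n^+$, inequality \eqref{eq:over} gives
\[
\lambda(b_n-r_n)^+-\Delta a_n^+\ \ge\ \lambda(a_n-s_n)^++\tilde\Delta o_n-\tilde\Delta a_n^+-(\Delta-\tilde\Delta)s_n^+,
\]
with equality if $a_n^+=s_n^+$. Also $A_\varphi^--\tilde\Delta\sum a_n^+=A_\psi^+-A_\Gamma^-+O(1)$ by Lemma~\ref{lem:rain}. The path $x^\circ$ has $a_n^+=s_n^+$ throughout, so
\[
K(x)-K(x^\circ)\ge G(x^\circ)-G(x)-O(1).
\]

The path $x^\circ$ consists of single-peaked excursions from zero, each of which counts as one cycle. Since $v\le\ell\le H\le Y$, its gain in an episode is
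\begin{equation}\label{eq:off}
\Gamma(\ell)-\lambda Y+\begin{cases}\Omega(H)&\text{without a surge},\\ m\Gamma(v)+\Omega(Y)&\text{with a surge}.\end{cases}
\end{equation}

For the path $x$ and a given episode, let $y$ be the net rise in phase~1, $u$ the net rise in phases 1--3, and $u'$ the net fall in phase~4. By Lemma~\ref{lem:rain}, $A_\psi^+(x)$ is at least the sum of $\psi(u^+)$ over the episodes. By \eqref{eq:gam}, the other terms of $G(x)$ are at most the sum of
\[
\gamma_I-\sum_{n\in I}\big[\lambda(a_n-s_n)^++\tilde\Delta o_n\big]
\]
over any partition of time. We bound these contributions using \eqref{eq:gam2} and $\sigma\le\tilde\Delta$.
\begin{itemize}
\item Phase~1 contributes at most $\sigma(H-y)$, because there $\sum a_n^-=\sum a_n^+-y\le H+\sum o_n-y$.
\item An interval of zero instructions with net rise $y'$ contributes at most $\Gamma(\ell)-\lambda(y')^+$, because there $o_n=a_n^+$.
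\item Phase~4 contributes at most $\Gamma(\ell)+\lambda(u'-Y)$, for the same reason.
\item A single step of a surge contributes at most $\Gamma(a_n^-)-\lambda(a_n-w)^+\le\tau(w-a_n)$. This uses the definition of $\tau$, together with $w\ge w_0$ and $\tau\le\lambda$.
\end{itemize}
The zeros before and after the episodes contribute at most $O(1)$. The sum of $u'-u$ over the episodes telescopes, so we may replace $u'$ by $u$ at a total cost of at most $\lambda B$.

Without a surge, treat phases 2 and 3 as one interval. The episode contributes at most
\[
\sigma(H-y)+2\Gamma(\ell)-\lambda Y+\Omega(u)-\lambda(u-y)^+ .
\]
We have $\Omega(u)\le\Omega(H)+\omega(u-H)$ and $\lambda(u-y)^+\ge\omega(u-y)$. So the contribution falls short of \eqref{eq:off} by at least
\begin{equation}\label{eq:s1}
(\omega-\sigma)(H-y)-\Gamma(\ell).
\end{equation}

With a surge, let $y'$ be the net rise in phase~2. The episode contributes at most
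\[
\sigma(H-y)+2\Gamma(\ell)-\lambda Y+\Omega(u)-\lambda(y')^++\tau(Y-u+y+y').
\]
We have $\tau y'\le\lambda(y')^+$ and $\Omega(u)-\tau u\le\Omega(Y)-\tau Y$. So the shortfall is at least
\begin{equation}\label{eq:s2}
m\Gamma(v)-\tau H-(\sigma-\tau)(H-y)-\Gamma(\ell).
\end{equation}

The rise $y$ is independent of the surge, and $q(\omega-\sigma)=(1-q)(\sigma-\tau)$. When \eqref{eq:s1} and \eqref{eq:s2} are averaged with weights $q$ and $1-q$, the terms in $H-y$ cancel and $\delta$ remains. Summing over the episodes completes the proof. \hfill$\blacksquare$

\end{document}
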